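# Randomized extragradient-type techniques for pseudomonotone equilibrium and fixed-point problems with few stiff directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a pseudomonotone, $L$-Lipschitz operator $\mathcal A$ on a real Hilbert space whose derivative has, at each point, at most $m$ singular values larger than $\ell$. The corresponding directions are unknown and may vary with the point. Given $m$, $\ell$ and $L$, a randomized method finds $x$ with $\|\mathcal Ax\|\le\varepsilon$ after an expected $O(m^8\Lambda^{10}(1+\ell R/\varepsilon)^2)$ evaluations of $\mathcal A$. Here $R$ is the distance from the starting point to a zero, and $\Lambda=\log(4m+L/\ell+LR/\varepsilon)$. Thus $L$ enters only through its logarithm, and the dimension does not enter at all. With probability one, the method converges strongly to the minimum-norm common solution of $\mathcal Ax=0$ and a demicontractive fixed-point problem, under the usual solvability and demiclosedness conditions. For variational inequalities on bounded sets, a similar bound holds for a relative residual at a nearly feasible point. If pseudomonotonicity is weakened to the Minty condition, every randomized method needs $\Omega((L/\ell)^{2/3})$ evaluations in infinite dimensions, even for $m=1$ and $\varepsilon=\ell R/2$.

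**MSC:** 47H05; 47H09; 47J20; 65K15; 90C60

**Keywords:** Equilibrium problem; Pseudomonotone operator; Demicontractive mapping; Oracle complexity; Strong convergence

## 1 Introduction

Let $\mathcal M$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal Y$. Let $\mathcal L:\mathcal Y\times\mathcal Y\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* asks for $s^*\in\mathcal M$ such that

$$\mathcal L(s^*,u)\ge0,\qquad\forall u\in\mathcal M.\tag{1.1}$$

Suppose that $\mathcal L(x,\cdot)$ is convex and differentiable, and put $\mathcal Ax=\nabla_2\mathcal L(x,x)$. Then (1.1) is the variational inequality

$$\langle\mathcal As^*,u-s^*\rangle\ge0,\qquad\forall u\in\mathcal M,\tag{1.2}$$

which for $\mathcal M=\mathcal Y$ is the equation $\mathcal As^*=0$. If $\mathcal L$ is pseudomonotone, so is $\mathcal A$. The standard tool is the extragradient method [12, 19]:

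$$u_n=P_{\mathcal M}(s_n-\delta\mathcal As_n),\qquad s_{n+1}=P_{\mathcal M}(s_n-\delta\mathcal Au_n).\tag{1.3}$$

For an $L$-Lipschitz operator it takes steps of order $1/L$. It reaches residual $\varepsilon$ in $O((LR/\varepsilon)^2)$ iterations, where $R$ is the initial distance to a solution [6].

Panyanak et al. [17] combined this scheme with inertial terms and a Mann-type iteration. They obtained strong convergence to the minimum-norm solution of (1.1) that is also a fixed point of a demicontractive mapping $\mathcal T$. Their step-size rules do not need the Lipschitz constant, but the step they guarantee is still of order $1/L$ [17, Lemmas 3.1 and 3.2].

The models behind their test problems suggest that $L$ can be a poor measure of difficulty. The integral operator in their Example 5.2 perturbs the identity through a kernel of rank one. In a Nash–Cournot market for one good, the Jacobian is a diagonal matrix plus a rank-one matrix whose norm grows with the number of firms. This leads to the following question.

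*If the Lipschitz constant is large in only a few directions at each point, can a pseudomonotone problem be solved almost as if those directions were absent?*

For linear equations, Krylov methods are known to be insensitive to a few outlying eigenvalues [2, 3]. Liu et al. [14] exploit decaying Hessian spectra in minimization; beyond quadratics, their bounds depend polynomially on a Lipschitz constant of the Hessian. Zhang and Sra [22] and Lin and Zhang [13] treat minimization with finitely many unknown smooth pieces. Gladin [8] gives a cutting-plane method for convex minimization whose cost depends on the number of gradient directions it discovers. Anagnostides et al. [1] solve variational inequalities with logarithmic dependence on $L$ but polynomial dependence on the dimension. They assume only the *Minty condition*

$$\langle\mathcal Au,u-s^*\rangle\ge0,\qquad\forall u\in\mathcal M.\tag{1.4}$$

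In this study we answer the question affirmatively for pseudomonotone equations, with or without a demicontractive fixed-point constraint. Suppose that at most $m$ singular values of the derivative exceed $\ell$. Then a randomized method attains the extragradient bound with $L$ replaced by $\ell$, up to a polynomial in $m$ and logarithms (Theorem 3.4 and Corollary 4.1). No continuity of the derivative is assumed. For (1.2) on a bounded set we obtain a corresponding result with a relative residual at a nearly feasible point (Theorem 4.3). We count operator evaluations only, and not the work of auxiliary computations.

The usual convergence proofs for (1.3) use pseudomonotonicity only through (1.4). Here that is not enough: under (1.4) alone, a single stiff direction forces a cost polynomial in $L/\ell$ (Theorem 5.1).

The method first solves Galerkin problems on a small ball. Either this yields a long step, or it reveals many nearby points at which $\mathcal A$ has independent directions. In the second case we solve a random low-dimensional problem built on these points. A volume argument shows that, with probability at least $1/2$, the value of $\mathcal A$ at its solution is small or points in a new direction. New directions reproduce the same situation at half the scale, and Lipschitz continuity allows this only $O(1+\log(L/\ell))$ times.

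Section 2 collects auxiliary facts. Section 3 presents the algorithms and their analysis, and Sect. 4 gives applications. Section 5 contains the lower bound under the Minty condition.

## 2 Preliminaries

The symbols $C,C_0,C_1$ denote absolute constants, and $O(\cdot)$ hides only absolute constants. We write $P_K$ for the metric projection onto $K$ and $N_K$ for the normal cone. An operator $F$ is *pseudomonotone* [10] if

$$\langle Fx,y-x\rangle\ge0\quad\Longrightarrow\quad\langle Fy,y-x\rangle\ge0.\tag{2.1}$$

This property passes to $\xi\mapsto E^*F(z+E\xi)$ for every bounded linear $E$. A mapping $\mathcal T$ is *$\rho$-demicontractive*, with $0\le\rho<1$, if

$$\langle x-\mathcal Tx,x-u\rangle\ge\tfrac{1-\rho}2\|x-\mathcal Tx\|^2,\qquad\forall x\in\mathcal Y,\ u\in\operatorname{Fix}(\mathcal T).\tag{2.2}$$

We use Rademacher's theorem, the area formula, and the fact that the derivative of a Lipschitz map vanishes almost everywhere on each level set [7]. Since $\int_{\mathbb R^d}e^{-\pi\|x\|^2}dx=1$,

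$$\operatorname{vol}\{x\in\mathbb R^d:\|x\|\le\kappa s\}\le\kappa^de^{\pi s^2},\qquad\kappa,s>0.\tag{2.3}$$

By convention, $\mathbb R^0$ has volume one.

**Lemma 2.1** ([21]) *Let $F$ be continuous and pseudomonotone on a nonempty, bounded, closed and convex subset $K$ of a Hilbert space. Then there is $x^\circ\in K$ such that $\langle Fx^\circ,u-x^\circ\rangle\ge0$ and $\langle Fu,u-x^\circ\rangle\ge0$ for all $u\in K$.*

Our low-dimensional subproblems are solved by the following lemma. It is a center-of-gravity version of the argument in [1].

**Lemma 2.2** *Let $F$ be pseudomonotone and Lipschitz on a nonempty compact convex set $K\subset\mathbb R^d$. Let*

$$H\ge\operatorname{Lip}(F)(\operatorname{diam}K)^2+\sup_K\|F\|\operatorname{diam}K,\qquad0<\delta\le H.$$

*Then $O((d+1)\log(2H/\delta))$ evaluations of $F$ suffice to find $x\in K$ with $\max_{u\in K}\langle Fx,x-u\rangle\le\delta$.*

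*Proof* Maintain a convex subset of $K$, initially $K$ itself, and let $x$ be its centroid. If $x$ fails the test, choose $u\in K$ with $\langle Fx,x-u\rangle>\delta$ and put $y=x+\frac{\delta}{2H}(u-x)$. Then $\langle Fy,x-u\rangle\ge\delta/2$. With $x^\circ$ from Lemma 2.1,

$$\langle Fy,x-x^\circ\rangle\ge\langle Fy,x-y\rangle\ge\frac{\delta^2}{4H}.$$

Hence the half-space $\{v:\langle Fy,v-x\rangle\le0\}$ contains $x^\circ+(\delta/2H)^2(K-x^\circ)$. Intersect the current set with this half-space. By Grünbaum's inequality [9], its volume in the affine hull of $K$ is multiplied by at most $1-1/e$. The volume never falls below $(\delta/2H)^{2d}\operatorname{vol}K$, and the bound follows. □

Unit vectors are called *$\sigma$-independent* if each has distance at least $\sigma$ from the span of the others.

**Lemma 2.3** *Suppose that each of $2k$ unit vectors has distance at least $\sqrt\sigma$ from the span of its predecessors. Then $k$ of them are $\sigma$-independent.*

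*Proof* The vectors span a parallelotope of volume at least $\sigma^k$. As long as some vector is at distance less than $\sigma$ from the span of the others, remove it. Each removal multiplies the volume by more than $1/\sigma$, and the volume never exceeds one. So fewer than $k$ vectors are removed. □

The next lemma bounds an integral of Jacobians without using the Lipschitz constant.

**Lemma 2.4** *Let $F:O\to\mathbb R^d$ be Lipschitz and pseudomonotone, where $O$ is an open subset of the unit ball of $\mathbb R^d$. Let $\Pi(x)$ be the orthogonal projection onto $(Fx)^\perp$ if $Fx\ne0$, and let $\Pi(x)=0$ otherwise. Put $N=I+\Pi F'\Pi$. Then, almost everywhere,*

$$\|N^{-1}\|\le1,\qquad\det N>0,\qquad\operatorname{rank}(I+F'-N)\le2.$$

*Moreover, for every $s>0$,*

$$\int_{\{\|F\|\le s\}}\det N\le2\operatorname{vol}\{x\in\mathbb R^d:\|x\|\le1+s\}.$$

*Proof* If $v\perp Fx$, then (2.1) gives $\langle F(x+tv),v\rangle\ge0$ for small $t>0$, so $\langle F'(x)v,v\rangle\ge0$. Thus $\Pi F'\Pi$ has a nonnegative quadratic form, and $\|N^{-1}\|\le1$. Its eigenvalues have nonnegative real parts, so $\det(I+t\Pi F'\Pi)$ is positive and nondecreasing in $t\ge0$. The rank bound is clear where $F\ne0$, and $F'=0$ almost everywhere on $\{F=0\}$.

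The set $\{F=0\}$ contributes at most the volume of the unit ball to the integral. On $\{F\ne0\}$, put $n=F/\|F\|$ and $\Theta(x)=x+sn(x)$. If $\Theta(x)=\Theta(y)$ with $x\ne y$, then $y-x=s(n(x)-n(y))$. This gives $\langle n(x),y-x\rangle>0>\langle n(y),y-x\rangle$, contrary to (2.1). So $\Theta$ is injective. Where $0<\|F\|\le s$,

$$\det\Theta'=\det\Big(I+\frac s{\|F\|}\Pi F'\Pi\Big)\ge\det N.$$

Since $\|\Theta\|\le1+s$, the area formula completes the proof. □

## 3 Main results

We impose the following conditions, where $m\ge1$ is an integer and $0<\ell\le L$.

($\mathcal A1$) The operator $\mathcal A:\mathcal Y\to\mathcal Y$ is pseudomonotone on $\mathcal Y$.

($\mathcal A2$) The operator $\mathcal A$ is $L$-Lipschitz continuous.

($\mathcal A3$) On every finite-dimensional affine subspace $x_0+W$, the derivative of $P_W\mathcal A:x_0+W\to W$ is almost everywhere the sum of an operator of norm at most $\ell$ and an operator of rank at most $m$.

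($\mathcal A4$) The mapping $\mathcal T:\mathcal Y\to\mathcal Y$ is $\rho$-demicontractive, $I-\mathcal T$ is demiclosed at zero, and $\Omega=\mathcal A^{-1}(0)\cap\operatorname{Fix}(\mathcal T)\ne\emptyset$.

Condition ($\mathcal A3$) holds whenever $\mathcal A$ is Gâteaux differentiable and each $\mathcal A'(x)$ has such a decomposition.

For an example, let $f_1,\dots,f_m$ be convex $C^2$ functions with bounded gradients and $\|\nabla^2f_i\|\le\ell$. Let $\varphi:\mathcal Y\to(0,1]$ be Lipschitz and $C^1$. Then

$$\mathcal A=\varphi\,\nabla\Big(\frac1\eta\log\sum_{i=1}^me^{\eta f_i}\Big)$$

satisfies ($\mathcal A1$)–($\mathcal A3$) with the same $m$ and $\ell$ for every $\eta>0$. In general it is not monotone, its stiff directions vary with the point, and $L\to\infty$ as $\eta\to\infty$.

The first algorithm replaces one extragradient step. We write $\nu(x)=\mathcal Ax/\|\mathcal Ax\|$, and $\Delta$ denotes the unit simplex of $\mathbb R^k$. The constants $C_1$ and $C_0$ are fixed, in this order, in the proof of Lemma 3.2.

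**Algorithm 1** (Long step or small residual)

*STEP 0:* Take $z\in\mathcal Y$, $\varepsilon>0$, $\theta\in(0,\frac12]$ and $\Lambda\ge\log(2m/\theta+L/\ell+\|\mathcal Az\|/\varepsilon)$. Put

$$\kappa=e^{87},\quad\sigma=\frac\theta2,\quad k=\lceil C_0m\Lambda\rceil,\quad D=12\kappa^2\sqrt k,\quad B=(ke^\Lambda)^{C_1},$$

$$\bar r=\frac{\sigma\varepsilon}{320kD^2\ell},\qquad r=\frac{\sigma\bar r}{8D\sqrt k}.$$

*STEP 1:* Set $W=\{0\}$ and repeat the following $2k$ times. Apply Lemma 2.2 on $K_W=z+\{w\in W:\|w\|\le r\}$ to find $x\in K_W$ with

$$\max_{u\in K_W}\langle\mathcal Ax,x-u\rangle\le\theta\varepsilon r/2.\tag{3.1}$$

If $\|\mathcal Ax\|\le\varepsilon$ or $\langle\nu(x),z-x\rangle\ge(1-\theta)r$, return $x$. Otherwise store $x$ and replace $W$ by $W+\mathbb R\nu(x)$. After the last repetition, set $h=2r$.

*STEP 2* (new stage): From the $2k$ stored points, select $x_1,\dots,x_k$ such that the vectors $\nu_i=\nu(x_i)$ are $\sigma$-independent. Let $U$ be their span, and let $b_1,\dots,b_k\in U$ be the dual basis. Empty the store, and set $j=0$ and $\gamma=\varepsilon h/40$.

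*STEP 3* (probe): Orthonormal vectors $g_1,\dots,g_j\perp U$ are available. For $\xi=(\lambda,w)$, where $\lambda\in\mathbb R^k$ and $w=(a,f)\in\mathbb R^k\times\mathbb R^j$, put

$$E\xi=\sum_{i=1}^k\lambda_i(x_i-z)+h\sum_{i=1}^ka_ib_i+\frac h{8D}\sum_{i=1}^jf_ig_i,\qquad F\xi=E^*\mathcal A(z+E\xi),$$

$$Z=\Delta\times\mathbb R^{k+j},\qquad Z_D=\{\xi\in Z:\|w\|\le D\},\qquad\Gamma(\xi)=\max_{\xi'\in Z_D}\langle F\xi,\xi-\xi'\rangle.$$

Draw $c=(c_\lambda,c_a,c_f)$ and $t$ with independent, uniformly distributed entries. The entries of $c_a$ lie in $[\kappa^2,2\kappa^2]$, those of $c_\lambda$ and $c_f$ lie in $[0,\kappa]$, and $t\in[4\kappa^2k,5\kappa^2k]$. Put

$$q(\xi)=\langle c,\xi\rangle-\tfrac12\|\xi\|^2,\qquad K=\{\xi\in Z:q(\xi)\ge t\}.$$

Use Lemma 2.2 to find $\tilde\xi\in K$ with

$$\max_{\xi'\in K}\langle F\tilde\xi,\tilde\xi-\xi'\rangle\le\delta:=\frac{\gamma}{(8BD)^2},\tag{3.2}$$

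and set $p=z+E\tilde\xi$.

*STEP 4:* If $\|\mathcal Ap\|\le\varepsilon$, return $p$. Otherwise, if $\Gamma(\tilde\xi)>\gamma$, *reject* the probe and repeat *STEP 3*. In the remaining case *accept* it: store $p$, let $g_{j+1}$ be the normalized component of $\mathcal Ap$ orthogonal to $U+\operatorname{span}\{g_1,\dots,g_j\}$, and increase $j$ by one. If $j<2k$, go to *STEP 3*. If $j=2k$, halve $h$ and go to *STEP 2*.

We have $\|c\|\le D/4$. Since $q\ge0$ on $K$,

$$\|\xi-c\|\le D/4\quad\text{and}\quad\|\xi\|\le D/2,\qquad\forall\xi\in K.\tag{3.3}$$

For $\lambda\in\Delta$ we also have $q(\lambda,c_a,0)\ge(\kappa^4k-1)/2>t$. Hence $K$ is a nonempty compact convex subset of $Z_D$, and the constraint $q\ge t$ satisfies Slater's condition.

The following lemma shows that the algorithm is well defined and has few stages. Let $E_2$ denote the part of $E$ that acts on $w$.

**Lemma 3.1** *Suppose that ($\mathcal A1$) and ($\mathcal A2$) hold. Then the selection in STEP 2 is always possible, and in every stage:*

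(i) *$\langle\nu_i,x_i-x_l\rangle\le h$ for all $i,l\le k$;*

(ii) *$\|E\xi\|\le\bar r$ on $Z_D$, $\|E_2\|\le h\sqrt k/\sigma$ and $\|E\|\le2\bar r\sqrt k$;*

(iii) *$h\ge r\ell/L$. In particular, there are at most $2+\log_2(L/\ell)$ stages.*

*Proof* For a point stored in *STEP 1*, inequality (3.1) reads $\langle\mathcal Ax,x-z\rangle+r\|P_W\mathcal Ax\|\le\theta\varepsilon r/2$. Hence $\|P_W\nu(x)\|\le1-\theta/2$, and $\nu(x)$ has distance at least $\sqrt\sigma$ from $W$. So Lemma 2.3 applies, and (i) holds with $h=2r$.

Now let $p$ be an accepted probe. Varying $w$ in the definition of $\Gamma$ and using (3.3), we obtain $\|E_2^*\mathcal Ap\|\le2\gamma/D$. Since $P_U\mathcal Ap=\sum_i\langle\mathcal Ap,b_i\rangle\nu_i$, the projection of $\mathcal Ap$ onto $U+\operatorname{span}\{g_1,\dots,g_j\}$ has norm at most

$$\frac{2\gamma\sqrt k}{Dh}+\frac{16\gamma}h<\frac\varepsilon2.$$

Therefore $g_{j+1}$ is well defined, and

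$$\langle\nu(p),g_{j+1}\rangle\ge\tfrac12\ge\sqrt\sigma.\tag{3.4}$$

The directions $\nu$ at the earlier accepted probes of this stage lie in that subspace. So Lemma 2.3 applies at the end of the stage.

Let $p'$ be any other probe accepted in the same stage. Truncate its $f$-coordinates to length $j$, or pad them with zeros. This gives $\xi'\in Z_D$ with $\|p'-z-E\xi'\|\le h/16$. Hence

$$\langle\nu(p),p-p'\rangle\le\gamma/\varepsilon+h/16\le h/2,$$

which is (i) for the next stage.

For (ii), $\sigma$-independence gives $\|b_i\|\le1/\sigma$, and the bound on $E_2$ follows. Put $\omega=Dh\sqrt k/\sigma$. In stage number $n=0,1,\dots$ we have $\omega=2^{-n-2}\bar r$. Every point of $z+E(Z_D)$ is within $\omega$ of the convex hull of $x_1,\dots,x_k$. By induction it is within $r+\bar r/2\le\bar r$ of $z$. Consequently $\|E\|\le\bar r\sqrt k+\|E_2\|\le2\bar r\sqrt k$.

For (iii), let $p$ be accepted in stage $n$, with simplex coordinates $\lambda$. Put

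$$\bar x=\sum_i\lambda_ix_i,\qquad y=\bar x+h\sum_ib_i-4\omega g_{j+1}.$$

By (i), $\langle\nu_i,y-x_i\rangle\ge0$ for every $i$. Pseudomonotonicity gives $\langle\mathcal Ay,y-x_i\rangle\ge0$ for every $i$, and so $\langle\mathcal Ay,y-\bar x\rangle\ge0$. On the other hand, $\|h\sum_ib_i\|\le\omega$, $\|y-\bar x\|\le5\omega$ and $\|y-p\|\le6\omega$. By (3.4),

$$0\le\langle\mathcal Ap,y-\bar x\rangle+30L\omega^2\le-\varepsilon\omega+30L\omega^2.$$

Thus $\omega\ge\varepsilon/(30L)$, which forces $2^n\le L/\ell$. A new stage begins only after an acceptance. So every stage satisfies $2^n\le2L/\ell$, and $h=2^{1-n}r\ge r\ell/L$. □

The next lemma is the key estimate and the only place where ($\mathcal A3$) is used. A rank bound alone does not control the volume of an image when extra variables are present [11]. Here the extra variables are the $\lambda_i$, and Lemma 2.4 controls their contribution.

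**Lemma 3.2** *Suppose that ($\mathcal A1$)–($\mathcal A3$) hold. Conditionally on the past, each probe is rejected with probability at most $1/2$.*

*Proof* By Lemma 3.1, both $\sup_{Z_D}\|F\|$ and $\operatorname{Lip}(F)$ are at most $4k\bar r\varepsilon e^\Lambda$. Moreover, $\bar r\varepsilon/\gamma\le320D\sqrt k\,e^{2\Lambda}$. We can therefore fix $C_1$ so that

$$\sup_{Z_D}\|F\|,\quad\operatorname{Lip}(F),\quad\operatorname{Lip}(\Gamma|_{Z_D})\ \le\ B\gamma.\tag{3.5}$$

By the same estimates, we may take $C_1$ so large that the map $\Psi$ defined below satisfies $\|\Psi'\|\le B$ on the set $S$.

Let $\xi$ minimize a linear function $\langle y,\cdot\rangle$ over $K$. By Slater's condition there is a multiplier $\mu\ge0$ with $\mu(q(\xi)-t)=0$ and

$$\langle y,\xi'-\xi\rangle\ge\mu\langle c-\xi,\xi'-\xi\rangle=\mu\Big(q(\xi')-t+\tfrac12\|\xi'-\xi\|^2\Big),\qquad\forall\xi'\in Z.\tag{3.6}$$

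Together with (3.3), this yields

$$\max_{\xi'\in Z_D}\langle y,\xi-\xi'\rangle\le\mu D^2.\tag{3.7}$$

Let $\xi^*=(\lambda^*,w^*)$ be given by Lemma 2.1 for $F$ on $K$. It minimizes $\langle F\xi^*,\cdot\rangle$ over $K$, with a multiplier $\mu^*$. Put $\mu_0=\gamma/(2D^2)$.

*Claim 1: If the probe is rejected, then $\mu^*\ge\mu_0$.*

Let $y=F\tilde\xi$, and let $\xi^\circ$ minimize $\langle y,\cdot\rangle$ over $K$ with multiplier $\mu^\circ$. By (3.2) and (3.7), $\gamma<\Gamma(\tilde\xi)\le\delta+\mu^\circ D^2$. Thus $\mu^\circ\ge\mu_0$. Lemma 2.1 and (3.2) give

$$\langle y,\xi^*-\xi^\circ\rangle\le\langle y,\tilde\xi-\xi^\circ\rangle\le\delta.$$

By (3.6), both $\xi^*$ and $\tilde\xi$ lie within $\sqrt{2\delta/\mu_0}=1/(4B)$ of $\xi^\circ$. Hence $\Gamma(\xi^*)\ge\gamma/2$ by (3.5), and (3.7) gives $\mu^*\ge\mu_0$.

*Claim 2: If $\mu^*>0$, then $\|w^*\|\le4\kappa\sqrt k$.*

If all $a_i^*\le1$, then

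$$q(\xi^*)\le2\kappa^2k+\tfrac12(\|c_\lambda\|^2+\|c_f\|^2)<t,$$

which is impossible. So $a_i^*>1$ for some $i$. For $p^*=z+E\xi^*$, Lemma 3.1(i) gives $\langle\nu_i,p^*-x_i\rangle\ge-h+ha_i^*>0$. By pseudomonotonicity, $\langle\mathcal Ap^*,x_i-p^*\rangle\le0$.

Apply (3.6) with $\xi'=(e_i,0)$, for which $z+E\xi'=x_i$ and $q(\xi')\ge-\frac12$. We obtain $\|w^*\|^2\le2t+1\le16\kappa^2k$.

*Claim 3: The pairs $(c,t)$ that lead to rejection have probability at most $e^{-k}B^{2m+4}$.*

Fix a relatively open face $\Phi$ of $\Delta$, and consider the case $\lambda^*\in\Phi$. Let $V_1$ be the direction space of $\Phi$, let $d=\dim V_1$, and let $P$ be the orthogonal projection onto $V=V_1\times\mathbb R^{k+j}$. Put $G=PF/\mu_0$, and let $G_1$ be its $V_1$-component. Fix also $c^\perp=c-Pc$, which lies in a ball of radius $\kappa\sqrt k$ and dimension $k-d$.

Suppose that the probe is rejected. By Claim 1 and (3.6), $PF\xi^*=\mu^*P(c-\xi^*)$ and $t=q(\xi^*)$. Hence $(Pc,t)=\Psi(\xi^*,\mu_0/\mu^*)$, where

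$$\Psi(\xi,\tau)=\Big(P\xi+\tau G\xi,\ \langle c^\perp+P\xi+\tau G\xi,\xi\rangle-\tfrac12\|\xi\|^2\Big).$$

By Claims 1 and 2, and since $\|c_\lambda-\lambda^*\|\le2\kappa\sqrt k$, the point $(\xi^*,\mu_0/\mu^*)$ belongs to

$$S=\big\{(\lambda,w,\tau):\lambda\in\Phi,\ \|w\|\le4\kappa\sqrt k,\ 0<\tau\le1,\ \|\tau G_1(\lambda,w)\|\le2\kappa\sqrt k\big\}.$$

The domain and target of $\Psi$ have the same dimension, which is at most $4k$. We now estimate its Jacobian.

Write $E|_V=E_1+E_2$, where $E_1$ acts on $V_1$. Apply ($\mathcal A3$) on the affine subspace $z+E(\operatorname{aff}\Phi\times\mathbb R^{k+j})$. A surjective affine map pulls null sets back to null sets. Thus, almost everywhere,

$$G'=\mu_0^{-1}E_1^*JE_1+\mu_0^{-1}\big(E_2^*JE|_V+E_1^*JE_2\big),$$

where $J$ is the sum of an operator of norm at most $\ell$ and one of rank at most $m$. The second term is therefore an operator of rank at most $2m$ plus one of norm at most

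$$\frac{2\ell\|E\|\|E_2\|}{\mu_0}\le\frac{4\ell\bar rkh}{\sigma\mu_0}=1.$$

The first term is the derivative of $G_1$ with respect to $\lambda$. For fixed $(w,\tau)$, the map $\lambda\mapsto\tau G_1(\lambda,w)$ is pseudomonotone on $\Phi$. We identify $\Phi$ with its projection onto $V_1$, which is an open subset of the unit ball. Let $N$ be the matrix that Lemma 2.4 associates with this map.

The last row and column of $\Psi'$ contribute rank at most two. Altogether,

$$\Psi'=\hat N+X_0+X_1,\qquad\hat N=\operatorname{diag}(N,I),\quad\|X_0\|\le1,\quad\operatorname{rank}X_1\le2m+4.$$

Since $\|\hat N^{-1}\|\le1$, every singular value of $\hat N^{-1}\Psi'$ is at most $B$, and all but $2m+4$ of them are at most $2$. Consequently,

$$|\det\Psi'|\le2^{4k}B^{2m+4}\det N.$$

Integrate first in $\lambda$, using Lemma 2.4, and then in $w$ and $\tau$. The area formula and (2.3) give

$$\operatorname{vol}\Psi(S)\le2^{4k}B^{2m+4}\cdot2\kappa^de^{9\pi k}\cdot\kappa^{k+j}e^{16\pi k}.$$

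The admissible $c^\perp$ have volume at most $\kappa^{k-d}e^{\pi k}$. There are fewer than $2^k$ faces, and the density of $(c,t)$ is at most $\kappa^{-3k-j}$. Hence the probability of rejection is at most

$$2^{6k}e^{26\pi k}\kappa^{-k}B^{2m+4}\le e^{-k}B^{2m+4}.$$

This proves Claim 3.

Finally, $\log B=C_1(\Lambda+\log k)$ and $\log k\le\log(2C_0)+2\Lambda$. So the last bound is at most $1/2$ when $C_0$ is large enough. □

The two lemmas give the following substitute for an extragradient step. The length $r$ depends on $L$ only through $\Lambda$.

**Theorem 3.3** *Suppose that ($\mathcal A1$)–($\mathcal A3$) hold. Then Algorithm 1 terminates almost surely, after an expected $O(m^2\Lambda^4)$ evaluations of $\mathcal A$. Its output $x$ satisfies one of the following:*

(a) *$\|\mathcal Ax\|\le\varepsilon$ and $\|x-z\|\le\varepsilon/\ell$;*

(b) *$\|\mathcal Ax\|>\varepsilon$, $\|x-z\|\le r$ and $\langle\nu(x),z-x\rangle\ge(1-\theta)r$.*

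*Moreover,*

$$\frac{\theta^2\varepsilon}{Cm^3\Lambda^3\ell}\le r\le\frac{\varepsilon}{2\ell}.$$

*Proof* The alternatives and the bounds on $r$ follow from the definitions and Lemma 3.1(ii).

Each use of Lemma 2.2 takes place in dimension at most $4k$, and its logarithmic factor is $O(\Lambda)$. For probes this follows from (3.5). For *STEP 1* it follows from $\|\mathcal A\|\le\varepsilon e^\Lambda$ on $K_W$ and $Lr\le\varepsilon e^\Lambda$. So each use costs $O(k\Lambda)$ evaluations.

*STEP 1* makes at most $2k$ such calls. By Lemma 3.1(iii), only $O(k\Lambda)$ probes are not rejected. By Lemma 3.2, the expected number of all probes is also $O(k\Lambda)$. The total expected cost is $O(k^2\Lambda^2)=O(m^2\Lambda^4)$. □

The second algorithm inserts this step into the shrinking projection scheme of [18].

**Algorithm 2** (Minimum-norm common solution)

*STEP 0:* Take $\varepsilon=\varepsilon_0>0$, $\mathcal C_1=\mathcal Y$, $s_1=0$ and $n=1$.

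*STEP 1:* If $\|s_n-\mathcal Ts_n\|>\varepsilon/\ell$, put

$$\mathcal H_n=\big\{u:\langle s_n-\mathcal Ts_n,s_n-u\rangle\ge\tfrac{1-\rho}2\|s_n-\mathcal Ts_n\|^2\big\}$$

and go to *STEP 3*.

*STEP 2:* Run Algorithm 1 with $z=s_n$, $\theta=\frac12$ and the smallest admissible $\Lambda$. Let $x$ be its output. In case (a), record the pair $(s_n,x)$, halve $\varepsilon$ and put $\mathcal H_n=\mathcal Y$. In case (b), put $\mathcal H_n=\{u:\langle\mathcal Ax,u-x\rangle\le0\}$.

*STEP 3:* Put $\mathcal C_{n+1}=\mathcal C_n\cap\mathcal H_n$ and $s_{n+1}=P_{\mathcal C_{n+1}}(0)$. Increase $n$ by one and go to *STEP 1*.

We can now state the main theorem.

**Theorem 3.4** *Suppose that ($\mathcal A1$)–($\mathcal A4$) hold. Put $s^*=P_\Omega(0)$, $R=\|s^*\|$, $\varepsilon_i=2^{-i}\varepsilon_0$ and*

$$\Lambda_i=\log\Big(4m+\frac L\ell+\frac{LR}{\varepsilon_i}\Big),\qquad M_i=i+1+m^6\Lambda_i^6\Big(\frac{\ell R}{\varepsilon_i}\Big)^2.$$

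*With probability one, Algorithm 2 records for every $i\ge0$ a pair $(z_i,y_i)$ such that*

$$\|\mathcal Ay_i\|\le\varepsilon_i,\qquad\|y_i-z_i\|\le\varepsilon_i/\ell,\qquad\|z_i-\mathcal Tz_i\|\le\varepsilon_i/\ell,\tag{3.8}$$

*and $\{s_n\}$ converges strongly to $s^*$. Until $(z_i,y_i)$ is recorded, the algorithm makes an expected $O(m^2\Lambda_i^4M_i)$ evaluations of $\mathcal A$ and $O(M_i+(1-\rho)^{-2}(\ell R/\varepsilon_i)^2)$ evaluations of $\mathcal T$.*

*Proof* By continuity and (2.1), the zeros of $\mathcal A$ are exactly the points $v$ with $\langle\mathcal Au,u-v\rangle\ge0$ for all $u\in\mathcal Y$. Likewise, $\operatorname{Fix}(\mathcal T)$ is the intersection of the half-spaces defined by (2.2). So $\Omega$ is closed and convex, and it lies in every $\mathcal H_n$.

*Claim 1: $\|s_n-s^*\|\le R$, $\|s_n\|\le R$, and $\sum_n\|s_{n+1}-s_n\|^2\le R^2$.*

For $u\in\mathcal C_n$, the projection inequality gives

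$$\|u-s_n\|^2\le\|u\|^2-\|s_n\|^2.\tag{3.9}$$

The claim follows by taking $u=s^*$ and $u=s_{n+1}$.

*Claim 2: The bounds on the numbers of evaluations hold.*

Since $\|\mathcal As_n\|\le LR$, every call made with $\varepsilon\ge\varepsilon_i$ has $\Lambda\le\Lambda_i$. A half-space from *STEP 1* lies at distance at least $(1-\rho)\varepsilon_i/(2\ell)$ from $s_n$. A half-space from case (b) lies at distance at least $r/2\ge\varepsilon_i/(Cm^3\Lambda_i^3\ell)$.

These distances are lower bounds for $\|s_{n+1}-s_n\|$, so Claim 1 bounds the number of half-spaces of each kind. Case (a) occurs $i+1$ times. Hence Algorithm 1 is called $O(M_i)$ times, and Theorem 3.3 gives the stated costs and (3.8).

*Claim 3: $s_n\to s^*$.*

The norms $\|s_n\|$ are nondecreasing and bounded. Taking $u=s_{n'}$ with $n'>n$ in (3.9) shows that $\{s_n\}$ is a Cauchy sequence. Let $\hat s$ be its limit. By (3.8), $y_i\to\hat s$, so $\mathcal A\hat s=0$. Demiclosedness gives $\mathcal T\hat s=\hat s$. Thus $\hat s\in\Omega$ and $\|\hat s\|\le R$, which implies $\hat s=s^*$. □

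## 4 Applications

Take $\mathcal T=I$ and $i=0$ in Theorem 3.4, and move the origin to the starting point. This gives the bound announced in the abstract.

**Corollary 4.1** *Suppose that ($\mathcal A1$)–($\mathcal A3$) hold and that $\mathcal A$ has a zero within distance $R$ of the starting point. Then a point $x$ with $\|\mathcal Ax\|\le\varepsilon$ is found after an expected*

$$O\Big(m^8\log^{10}\Big(4m+\frac L\ell+\frac{LR}\varepsilon\Big)\Big(1+\frac{\ell R}\varepsilon\Big)^2\Big)$$

*evaluations of $\mathcal A$. If $\mathcal A$ comes from a bifunction as in Sect. 1, then $\mathcal L(x,u)\ge-\varepsilon\|u-x\|$ for all $u\in\mathcal Y$.*

Restarting gives linear convergence under an error bound. The hypothesis below holds, in particular, for every $\mu$-strongly pseudomonotone operator that has a zero.

**Corollary 4.2** *Suppose, in addition, that $\mu\operatorname{dist}(x,\mathcal A^{-1}(0))\le\|\mathcal Ax\|$ for some $\mu>0$ and all $x$. Then the residual $\|\mathcal Ax\|$ can be halved with an expected*

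$$O\big(m^8\log^{10}(4m+L/\ell+2L/\mu)\,(1+\ell/\mu)^2\big)$$

*evaluations of $\mathcal A$.*

*Proof* Apply Corollary 4.1 from $x$, with $\varepsilon=\|\mathcal Ax\|/2$ and $R=2\varepsilon/\mu$. □

We next consider the constrained problem (1.2). Here $\mathcal A$ need not vanish at a solution, and we measure the residual relative to $\|\mathcal Ax\|$.

**Theorem 4.3** *Suppose that ($\mathcal A1$)–($\mathcal A3$) hold. Let $\mathcal M$ be closed and convex with diameter at most $R$, let $z_0\in\mathcal M$, and let $\varepsilon>0$ and $\beta\in(0,1]$. Put*

$$\Lambda=\log\big(1024m/\beta^4+L/\ell+(\|\mathcal Az_0\|+LR)/\varepsilon\big).$$

*Then an expected $O(m^8\Lambda^{10}\beta^{-22}(1+\ell R/\varepsilon)^2)$ evaluations of $\mathcal A$ suffice to find $x\in\mathcal Y$ and $v\in\mathcal M$ with*

$$\|x-v\|\le\varepsilon/\ell,\qquad\operatorname{dist}\big(-\mathcal Ax,N_{\mathcal M}(v)\big)\le\max\{\varepsilon,\beta\|\mathcal Ax\|\}.$$

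*Proof* We call Algorithm 1 only at points of $\mathcal M$, always with this $\Lambda$ and with $\theta=\beta^4/512$. So $r$ is the same in all calls. If case (a) occurs, its output and its center form the required pair. Assume from now on that case (b) occurs.

Put $\alpha=\beta^2r/64$ and start from $z=z_0$. Let $x$ be the output at $z$, and put

$$\nu=\nu(x),\qquad z'=P_{\mathcal M}(z-\alpha\nu).$$

If $\|z-z'\|\le\alpha\beta$, return $(x,z')$. This pair qualifies because $(z-z')/\alpha-\nu\in N_{\mathcal M}(z')$ and $\|x-z'\|\le2r$. Otherwise let $x'$ be the output at $z'$, put $\nu'=\nu(x')$, and continue from $z^+=P_{\mathcal M}(z-\alpha\nu')$.

To bound the number of iterations, let $x^\circ$ be given by Lemma 2.1 on $\{u:\operatorname{dist}(u,\mathcal M)\le r\}$, and put $v^\circ=P_{\mathcal M}x^\circ$. This set contains $x'$. Hence

$$\langle\nu',z'-v^\circ\rangle\ge(1-\theta)r+\langle\nu',x'-x^\circ\rangle-r\ge-\theta r.\tag{4.1}$$

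Next write $x=z-re$ and $x'=z'-re'$, where $\|e\|,\|e'\|\le1$. By (2.1), either $\langle\nu,x-x'\rangle\ge0$ or $\langle\nu',x'-x\rangle\ge0$. In the first case $\langle\nu,e'\rangle\ge1-\theta-\alpha/r$, because $\|z-z'\|\le\alpha$. Also $\langle\nu',e'\rangle\ge1-\theta$. So both $\nu$ and $\nu'$ are within $\sqrt{2\theta+2\alpha/r}$ of $e'$. The second case is symmetric. Therefore

$$\|\nu-\nu'\|^2\le8\theta+8\alpha/r\le\beta^2/4.\tag{4.2}$$

The projection inequalities for $z'$ and $z^+$, followed by (4.1) and (4.2), give

$$\begin{aligned}\|z^+-v^\circ\|^2&\le\|z-v^\circ\|^2-\|z-z'\|^2+\alpha^2\|\nu-\nu'\|^2+2\alpha\langle\nu',v^\circ-z'\rangle\\&\le\|z-v^\circ\|^2-\tfrac12\alpha^2\beta^2.\end{aligned}$$

There are thus at most $1+2R^2/(\alpha\beta)^2$ iterations. Theorem 3.3 completes the proof. □

## 5 An illustration: the Minty condition is not sufficient

For $m=1$ and $\varepsilon=\ell R/2$, Corollary 4.1 needs an expected $O(\log^{10}(2L/\ell))$ evaluations. We show that no such bound holds if ($\mathcal A1$) is replaced by (1.4). The random rotation in the proof is the standard device of [4, 20], which builds on [15]; chain constructions of this kind are familiar from [16].

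**Theorem 5.1** *Let $\mathcal Y$ be infinite-dimensional, let $\ell,R>0$ and $L\ge13\ell$, and put $N=\lfloor(L/13\ell)^{2/3}\rfloor$. For every randomized method that makes fewer than $N$ evaluations, there is an operator $\mathcal A$ with the following properties:*

(i) *($\mathcal A2$) and ($\mathcal A3$) hold with $m=1$;*

(ii) *$\mathcal A$ has a zero $s^*$ of norm $R$ that satisfies (1.4) with $\mathcal M=\mathcal Y$;*

(iii) *with probability at least $1/2$, the output $x$ of the method satisfies $\|\mathcal Ax\|>\ell R/2$.*

*Proof* Replacing $\mathcal A$ by $\ell R\,\mathcal A(\cdot/R)$ reduces the proof to $\ell=R=1$. Let $u_1,\dots,u_N$ be orthonormal, and put $\eta=N^{-1/2}$ and $s^*=\eta\sum_iu_i$. Let $Q$ be the projection onto the ball of radius $2$ about the origin. Let $\phi$ equal $0$ on $[0,\eta/8]$, equal $1$ on $[\eta/4,\infty)$, and be affine in between. Define

$$\chi(x)=1+\max_{i\le N}\,i\,\phi(|\langle u_i,Qx\rangle|),\qquad w_i(x)=\big(1-|\chi(x)-i|\big)_+,$$

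$$\mathcal Ax=x-Qx-\sum_{i=1}^Nw_i(x)u_i.$$

The map $I-Q$ is nonexpansive. The sum is a polygonal curve of speed at most $\sqrt2$, composed with the $8N^{3/2}$-Lipschitz scalar function $\chi$. On each finite-dimensional affine subspace, its derivative therefore has rank at most one almost everywhere. Also $\operatorname{Lip}(\mathcal A)\le13N^{3/2}\le L$. This proves (i).

We have $\chi(s^*)=N+1$, so $\mathcal As^*=0$. If $w_i(x)>0$, then $\chi(x)-1<i$, and hence

$$|\langle u_i,Qx\rangle|<\eta/4.\tag{5.1}$$

Write $x=\tau Qx$ with $\tau\ge1$. Then $\langle x-Qx,x-s^*\rangle\ge2(\tau-1)$. Since $\sum_iw_i\le1$,

$$\langle\mathcal Ax,x-s^*\rangle\ge2(\tau-1)+\sum_iw_i(x)\Big(\eta-\frac{\tau\eta}4\Big)\ge0.$$

This proves (ii).

Suppose that $|\langle u_N,Qx\rangle|\le\eta/8$. Then $\chi(x)\le N$, so $\|\sum_iw_i(x)u_i\|\ge1/\sqrt2$. If $x\ne Qx$, the component of this sum along $x$ has length at most $1/8$, by (5.1). In either case $\|\mathcal Ax\|>1/2$.

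Now choose $u_1,\dots,u_N$ as a uniformly random orthonormal frame in a fixed subspace of dimension $N+512N^3$. We may assume that the method makes exactly $N-1$ queries $x_1,\dots,x_{N-1}$, and we call its output $x_N$. Consider a modified run in which query $x_j$ is answered with the maximum in $\chi$ restricted to $i<j$, an empty maximum being zero.

In this run, $x_j$ depends only on $u_1,\dots,u_{j-1}$ and on the random choices of the method. Therefore, for $i\ge j$,

$$\mathbb E\langle u_i,Qx_j\rangle^2\le\frac4{512N^3},\qquad\mathbb P\big(|\langle u_i,Qx_j\rangle|>\eta/8\big)\le\frac1{2N^2}.$$

With probability at least $1/2$, none of these events occurs. In that case the modified run coincides with the true run, and $\|\mathcal Ax_N\|>1/2$. Averaging over frames yields a fixed frame for which (iii) holds. □

## 6 Conclusion

For pseudomonotone equations in a real Hilbert space, $m$ stiff directions cost only a polynomial in $m$ and in logarithms of the problem parameters, even when these directions are unknown and vary from point to point. The result extends to common solutions with a demicontractive fixed-point problem, with strong convergence to the minimum-norm solution. It fails under the Minty condition alone, so pseudomonotonicity has algorithmic consequences that the classical extragradient analysis does not use.

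The theorems bound the number of evaluations and make no claim about practical running time. The constants are very large, and we have not optimized the exponents. The hypotheses are imposed on the whole space, and the method is given $m$, $\ell$ and $L$. We do not know whether randomization can be avoided, or whether Theorem 4.3 holds with an absolute residual at a feasible point.
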